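\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\hF}{\widehat F_h}
\newcommand{\hth}{\widehat\theta}

\title{Estimating the Youden-optimal combination of many biomarkers is nearly parametric for generic location shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diagnostic panels are often built by choosing the linear combination of biomarkers and the cutoff that maximize a weighted Youden index. Without a model such as normality or a single index, this rule is regarded as hard to estimate: its empirical version converges at rate $n^{-1/3}$, and faster rates have required more derivatives. We show that the slow rates are exceptional. Fix the shapes of the diseased and healthy distributions. Assume bounded densities, a sub-Gaussian condition, projected densities without interior zeros, and half-space probabilities with H\"older continuous second derivatives. For a fixed number $p\ge4$ of biomarkers, and almost every location shift and weight at which the best linear test is neither useless nor perfect, the optimal rule is unique and a smoothed estimator is asymptotically normal around it, with error of order $n^{-1/2+1/(2p)}$. This exponent improves with the dimension, and we prove that it is minimax when performance is averaged over shifts and weights. In growing dimension, suppose that the optimal rule is a uniformly nondegenerate maximum and uses $s\ge2\log\max(n,p)$ biomarkers, with $n$ exceeding $s$ by logarithmic factors. Outside a set of shifts of exponentially small relative volume, the squared error is then $O\{s\log(ep/s)\sqrt{\log n}/n\}$. Under further signal and growth conditions, a SCAD-penalized version has the oracle property.
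\end{abstract}

\section{Introduction}

A single biomarker seldom separates diseased from healthy subjects well enough for clinical use. Several markers are therefore combined into a linear score, and a subject tests positive when the score exceeds a cutoff. The weighted Youden index \citep{li2013} is a natural criterion for choosing the score and the cutoff together, since it lets the investigator say how much sensitivity matters relative to specificity. The basic statistical question is how accurately the best linear rule can be learned from $n$ subjects.

Existing answers fall into two groups. The first relies on a model, such as multivariate normality \citep{su1993} or a single index \citep{klein1993,pepe2006}, under which the coefficients can be estimated at the root-$n$ rate. Recently, \citet{liu2026} obtained this rate for a linear Bayes boundary, under conditions that make a surrogate loss identify the boundary. When such assumptions fail, the fitted rule need not approach the best linear rule.

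The second group targets that rule directly. The problem is then a form of maximum score estimation \citep{manski1975}, and the empirical maximizer converges at rate $n^{-1/3}$ to a non-normal limit \citep{kim1990}. If the relevant conditional densities have $\alpha$ derivatives, smoothing gives the rate $n^{-\alpha/(2\alpha+1)}$, which cannot be improved in the worst case \citep{horowitz1992,horowitz1993}. With $p$ covariates, \citet{mukherjee2021} found the minimax rate $(p/n)^{1/3}$ under quadratic curvature. With $s$ relevant covariates, \citet{feng2022} obtained the rate $(s\log p/n)^{\alpha/(2\alpha+1)}$ and showed that it is minimax up to a logarithm. In these results, each gain in the exponent is paid for by assuming more smoothness.

\citet{sun2025} proposed a smoothed, SCAD-penalized weighted Youden estimator that uses neither normality nor a single index. They argue informally that non-uniqueness of the optimal rule would need an unlikely coincidence, and they state root-$n$ normality and oracle properties with a covariance that depends on the bandwidth $h$. For fixed $h$, however, the estimator targets the maximizer of the smoothed criterion, and as $h\to0$ the variance of its score grows like $1/h$. In view of the lower bounds above, nearly parametric accuracy for the optimal rule itself would seem out of reach.

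We show that slow convergence also needs an unlikely coincidence. We hold the shapes of the two biomarker distributions fixed and vary only the shift $\mu$ between them and the weight $\pi$. The shapes must satisfy conditions (C1)--(C4) of Section~\ref{sec:not}. These ask for bounded densities, light tails, no interior gaps, and only slightly more smoothness than cube-root theory uses. Our results are as follows.
\begin{enumerate}
\item For almost every $(\mu,\pi)$ at which the best linear test is neither useless nor perfect, that test is unique and is a nondegenerate maximum (Theorem~\ref{th:unique}).
\item For fixed $p\ge4$ and almost every such $(\mu,\pi)$, a smoothed estimator is asymptotically normal with error of order $n^{-1/2+1/(2p)}$. It loses $O_p(n^{-1+1/p})$ in the Youden index (Theorem~\ref{th:fixed}). These rates are minimax for performance averaged over $(\mu,\pi)$ (Theorem~\ref{th:lower}).
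\item Suppose that the optimum is uniformly nondegenerate and uses $s\ge2\log\max(n,p)$ markers, with $n$ exceeding $s$ by logarithmic factors. For any fixed $\pi$, and outside a set of shifts of exponentially small relative volume, the error is within a factor of order $(\log n)^{1/4}$ of the sparse parametric rate (Theorem~\ref{th:high}). Under signal and growth conditions, the SCAD estimator has the oracle property (Theorem~\ref{th:scad}).
\end{enumerate}
The data are not perturbed in any way. The theorems describe how many problems are hard, and so they are compatible with the worst-case bounds.

The proofs start from a classical fact: most projections of a multivariate density are smoother than the density. This is the smoothing property of the Radon transform \citep{natterer1986} and the basis of the projection theorems of \citet{kaufman1968} and \citet{peres2000}. Related results describe typical projections \citep{diaconis1984} and bound projected densities outside exponentially small sets of directions \citep{dann2016}. None of this applies directly to a direction chosen by optimization. Our main observation is that the first-order conditions of the weighted Youden index express $(\mu,\pi)$ as a Lipschitz function of the position of the optimal hyperplane relative to the two shapes. A small set of hyperplanes can therefore be optimal only for a small set of $(\mu,\pi)$. To obtain dimension-free constants we use the sharp Hausdorff--Young inequality of \citet{beckner1975}. Theorem~\ref{th:unique} adapts a standard type of genericity argument from optimization \citep{spingarn1979}, and our viewpoint is close to smoothed analysis \citep{spielman2004}.

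Section~\ref{sec:prelim} gives the setting and the results for fixed $p$. Section~\ref{sec:pen} treats selection among many biomarkers, and Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary material that follows the references.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}\label{sec:not}

Let $Z_0$ and $Z_1$ be random vectors in $\R^p$ with densities $f_0$ and $f_1$, which we call the shapes. The biomarkers of a healthy subject are distributed as $Y=Z_0$, and those of a diseased subject as $X=\mu+Z_1$. The shapes may differ, so this notation is no restriction. Both the shapes and $\mu$ are unknown. We observe independent samples $Y_1,\dots,Y_{n_0}$ and $X_1,\dots,X_{n_1}$, and put $n=n_0+n_1$ and $\ell=\log\max(n,p)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

A rule is a point $\theta=(\omega,c)$ of $\Theta=\{\omega\in\R^p:|\omega|=1\}\times\R$. It declares disease when the score with coefficients $\omega$ exceeds $c$. For $d=0,1$ and $\omega\ne0$, let
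\[
G_d(\omega,c)=\PP(\omega^TZ_d\le c),\qquad g_d=\partial G_d/\partial c .
\]
For $\zeta=(\mu,\pi)\in\R^p\times(0,1)$, the weighted Youden index of a rule with sensitivity $Se$ and specificity $Sp$ is
\[
J(\theta)=2\{\pi\,Se+(1-\pi)\,Sp\}-1=2F(\theta)+2\pi-1,
\]
where
\[
F(\theta)=F_\zeta(\theta)=(1-\pi)G_0(\omega,c)-\pi G_1(\omega,c-\omega^T\mu).
\]
Let $J^*=\sup_\Theta J$. Giving everyone the same diagnosis achieves $|2\pi-1|$. We call $\zeta$ \emph{informative} if $|2\pi-1|<J^*<1$.

Fix $K\ge2$ and $\nu\in(0,1/3]$. We assume throughout that $n_0,n_1\ge n/K$, and we use the following conditions for $d=0,1$.
\begin{itemize}
\item[(C1)] On $\mathcal A=\{1/2\le|\omega|\le2\}\times\R$, the function $G_d$ is twice differentiable, with $|\nabla G_d|\le K$, $\|\nabla^2G_d\|\le K$ and $\|\nabla^2G_d(\theta)-\nabla^2G_d(\theta')\|\le K|\theta-\theta'|^\nu$.
\item[(C2)] For all unit vectors $u,\omega$ and every interval $I$, of length $|I|\le\infty$,
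\[
\E\big[\exp\{(u^TZ_d)^2/K^2\}\,\I(\omega^TZ_d\in I)\big]\le K\min(|I|,1).
\]
\item[(C3)] Every subvector of $Z_d$ with $s$ entries has a density bounded by $K^s$.
\item[(C4)] $g_d>0$ wherever $0<G_d<1$.
\end{itemize}
Condition (C1) gives the projected densities $1+\nu$ derivatives, where $\nu$ may be arbitrarily small. The joint densities need not be continuous: for $p\ge4$, the uniform distribution on a ball is allowed. The standard normal distribution satisfies all four conditions with $K$ independent of $p$. No condition links the two shapes, and the best unrestricted rule need not be linear.

For $\kappa>0$, we call $\zeta$ \emph{$\kappa$-regular} if $\kappa\le\pi\le1-\kappa$, $|\mu|\le1/\kappa$, and some $\theta_0=(\omega_0,c_0)\in\Theta$ satisfies $|c_0|\le1/\kappa$, $g_0(\theta_0)\ge\kappa$ and
\begin{equation}\label{eq:growth}
F(\theta_0)-F(\theta)\ge\kappa\min(|\theta-\theta_0|^2,1)\qquad(\theta\in\Theta).
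\end{equation}
Then $\theta_0$ is the unique optimal rule. Inequality \eqref{eq:growth} is the usual curvature condition of cube-root theory. We write $R_\kappa$ for the compact set of $\kappa$-regular points.

Constants $C$ and $C_0$ depend only on $K,\nu,\kappa$, while $C_p$ may also depend on $p$. The values of $C$ and $C_p$ may change from line to line.

\subsection{Estimation}

Fix a real, even Schwartz function $k$ whose Fourier transform $\widehat k(t)=\int e^{itu}k(u)\,du$ takes values in $[0,1]$ and equals $1$ on $[-1,1]$. This is a flat-top kernel \citep{politis1999}. We do not track the dependence of constants on it. With $\Lambda(x)=\int_{-\infty}^xk(u)\,du$, define
\[
\hF(\omega,c)=\frac{1-\pi}{n_0}\sum_{j=1}^{n_0}\Lambda\Big(\frac{c-\omega^TY_j}{h}\Big)-\frac{\pi}{n_1}\sum_{i=1}^{n_1}\Lambda\Big(\frac{c-\omega^TX_i}{h}\Big).
\]
Let $\hth$ be a measurable maximizer of $\hF$ over $\Theta$. Here and below, an estimator is defined arbitrarily if its maximum is not attained. This is the estimator of \citet{sun2025} with the normal distribution function replaced by $\Lambda$. The change matters, because the normal kernel has a bias of order $h^2$ in general, however smooth the projections are.

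\subsection{Properties of the estimator}

We first show that regularity is typical.

\begin{theorem}[Generic uniqueness and curvature]\label{th:unique}
Assume (C1) and (C4). Lebesgue-almost every informative $\zeta$ is $\kappa$-regular for some $\kappa>0$.
\end{theorem}

This turns the informal uniqueness argument of \citet{sun2025} into a theorem. It also supplies the curvature that rate results normally assume.

To describe the limit law, let $\mathcal T=\{(u,e)\in\R^p\times\R:u^T\omega_0=0\}$ be the tangent space of $\Theta$ at $\theta_0$. For $T\in\{X,Y\}$, put $W=(-T,1)\in\R^{p+1}$ and
\[
\Gamma_T(c)=f_{\omega_0^TT}(c)\,\E(WW^T\mid\omega_0^TT=c),
\]
where $f_{\omega_0^TT}$ is the density of the score. Under (C1) and (C2), $\Gamma_T$ has a continuous version. Define
\[
H=-\nabla^2F(\theta_0),\qquad
\Sigma=\Big\{\frac{n(1-\pi)^2}{n_0}\Gamma_Y(c_0)+\frac{n\pi^2}{n_1}\Gamma_X(c_0)\Big\}\int k^2 .
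\]
We restrict both quadratic forms to $\mathcal T$ and put $\sigma^2(v)=v^TH^{-1}\Sigma H^{-1}v$ for $v\in\mathcal T$.

\begin{theorem}[Generic rate and asymptotic normality]\label{th:fixed}
Fix $p\ge4$. Let $h$ be the integer power of two in $[n^{-1/p},2n^{-1/p})$, and put
\[
r_n=n^{-1/2+1/(2p)}.
\]
\begin{itemize}
\item[(a)] Assume (C1)--(C4). For almost every informative $\zeta$,
\[
|\hth-\theta_0|=O_p(r_n),\qquad J^*-J(\hth)=O_p(n^{-1+1/p}),
\]
and $\sqrt{nh}\,v^T(\hth-\theta_0)/\sigma(v)\xrightarrow{d}\mathcal N(0,1)$ for every unit vector $v\in\mathcal T$.
\item[(b)] For every $\kappa>0$ and $t\ge1$,
\[
\limsup_{n\to\infty}\ \sup_{f_0,f_1}\int_{R_\kappa}\PP_\zeta\big(|\hth-\theta_0|>t\,r_n\big)\,d\zeta\le C_p/t^2,
\]
where the supremum is over all shapes that satisfy (C1)--(C3).
\item[(c)] Let $p\ge5$ and fix any $\pi$. If $p$ is replaced by $p-1$ in the definitions of $h$ and $r_n$, then (b) holds with the integral taken over $\{\mu:(\mu,\pi)\in R_\kappa\}$.
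\end{itemize}
\end{theorem}

The exponent is $0.375$ for four biomarkers, $0.45$ for ten, and about $0.493$ for seventy-five. The classical bias--variance calculation under (C1) gives only $(1+\nu)/(3+2\nu)$, which lies between $1/3$ and $4/11$. The normal limit in (a) is centered at the optimal rule itself, with no undersmoothing. Part (c) covers a prespecified weight such as $\pi=1/2$.

The next result shows that $r_n$ is the right rate. Let $U=\{(\mu,\pi):1\le|\mu|\le2,\ 2/5\le\pi\le3/5\}$.

\begin{theorem}[Optimality]\label{th:lower}
Fix $p\ge4$, and let $K$ be sufficiently large and $\kappa$ sufficiently small. There is $\eta>0$, depending only on $p$, such that the following holds for all large $n$. For every estimator $\widetilde\theta$ with values in $\Theta$, even one that knows $\zeta$, there are shapes satisfying (C1)--(C4) for which $U\subset R_\kappa$ and
\[
\int_U\PP_\zeta\big(|\widetilde\theta-\theta_0|\ge\eta\,r_n,\ \ J^*-J(\widetilde\theta)\ge\eta\,n^{-1+1/p}\big)\,d\zeta\ge\eta .
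\]
\end{theorem}

Theorems~\ref{th:fixed}(b) and \ref{th:lower} match, with no logarithmic gap. The lower bound differs from the usual ones in that a single pair of shapes, which may depend on $n$, must be hard for a fixed fraction of all shifts and weights.

\section{Sparse and penalized estimation with many biomarkers}\label{sec:pen}

Theorem~\ref{th:fixed} suggests that the problem becomes nearly parametric once about $\log n$ biomarkers enter the rule. It does not prove this, because its constants depend on $p$. We now give bounds with dimension-free constants, and we allow $p$ to exceed $n$.

Let $\Theta_s$ be the set of rules with at most $s$ nonzero coefficients, and let $\hth_s$ maximize $\hF$ over $\Theta_s$. When only an upper bound $\bar s\le p$ on the panel size is known, let $\hth^{\rm SCAD}$ be a global maximizer over $\Theta_{\bar s}$ of
\[
L_n(\omega,c)=\hF(\omega,c)-\sum_{j=1}^pp_\lambda(|\omega_j|).
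\]
Here $p_\lambda$ is the SCAD penalty of \citet{fan2001}, with a fixed shape parameter $a>2$. It is nondecreasing, equals $\lambda t$ for $t\le\lambda$, and equals $(a+1)\lambda^2/2$ for $t\ge a\lambda$.

\subsection{Rates and oracle properties}

Exact sparsity may fail for almost every $\mu\in\R^p$. We therefore measure the exceptional set in the coordinates $\mu_S$ of the relevant markers only.

\begin{theorem}[Nearly parametric rate]\label{th:high}
Assume (C1)--(C3). Fix $\pi$, $\kappa$ and a set $S$ of $s\ge2\ell$ biomarkers. Suppose that $h\le1/C_0$ and $nh^3\ge C_0s\ell$, for a sufficiently large $C_0$. There is a nonrandom set $E\subset\R^S$, of volume at most that of a ball of radius $Ch\sqrt{\log n}$, with the following property. If $(\mu,\pi)$ is $\kappa$-regular, $\omega_0$ is supported in $S$ and $\mu_S\notin E$, then with probability at least $1-C/n$,
\[
|\hth_s-\theta_0|^2+J^*-J(\hth_s)\le C\,\frac{s\log(ep/s)}{nh}.
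\]
The set $E$ depends only on the shapes and on $\pi,\kappa,S,n,h$.
\end{theorem}

Take $h=\delta/\sqrt{\log n}$ with a small constant $\delta$. The volume of $E$ is then at most $(C\delta)^s$ times that of the unit ball. Outside $E$, the error is of order
\[
\Big\{\frac{s\log(ep/s)}{n}\Big\}^{1/2}(\log n)^{1/4}.
\]
For $s=p$ this is $(p/n)^{1/2}(\log n)^{1/4}$. The bounds of \citet{feng2022} approach the exponent $1/2$ only as the assumed number of derivatives tends to infinity. Here $1+\nu$ derivatives suffice.

The set of eligible shifts can be much larger than $E$. Suppose that $G_0$ and $G_1$ are uniformly close to their standard normal counterparts, together with two derivatives. Step 1 of Section~\ref{sec:lower} shows that $U\subset R_\kappa$ with $\kappa$ independent of $p$. If the shapes are also invariant under changing the sign of the block of markers outside $S$, and $\mu$ vanishes outside $S$, uniqueness forces $\omega_0$ to be supported in $S$. For $2/5\le\pi\le3/5$, the theorem then covers all but a fraction $(C\delta)^s$ of the shell $1\le|\mu_S|\le2$.

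\begin{theorem}[Oracle property]\label{th:scad}
Consider a sequence of problems that satisfy the hypotheses of Theorem~\ref{th:high} with fixed $K,\nu,\kappa$. Suppose that $(\mu,\pi)\in R_\kappa$, that $S$ is the support of $\omega_0$, and that $\mu_S\notin E$. Let $s\le\bar s\le p$, $h\to0$, $nh^3/(\bar s\ell)\to\infty$, and
\[
\Big\{\frac{\bar s\log(ep/\bar s)}{nh}\Big\}^{1/2}=o(\lambda),\qquad \lambda=o\Big(\min_{j\in S}|\omega_{0j}|\Big).
\]
\begin{itemize}
\item[(a)] With probability tending to one, $\hth^{\rm SCAD}$ selects exactly $S$ and maximizes $\hF$ among the rules supported in $S$.
\item[(b)] If also $s^2\ell/(nh^5)\to0$, then for any nonrandom unit vectors $v\in\mathcal T$ whose biomarker coordinates vanish outside $S$,
\[
\sqrt{nh}\,v^T(\hth^{\rm SCAD}-\theta_0)/\sigma(v)\xrightarrow{d}\mathcal N(0,1),\qquad C^{-1}\le\sigma(v)\le C,
\]
where $\sigma(v)$ is computed from the markers in $S$ alone.
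\end{itemize}
\end{theorem}

With $h=\delta/\sqrt{\log n}$, the standard errors are of order $n^{-1/2}(\log n)^{1/4}$. Up to this logarithmic factor, and under the stated conditions, this is the kind of conclusion that \citet{sun2025} sought. It holds for the optimal rule itself and for a global maximizer of the penalized criterion.

\section{Discussion}\label{sec:disc}

A score that combines many biomarkers usually has a much smoother distribution than the individual markers. We have shown that, for most shifts and weights, maximizing the weighted Youden index does not destroy this effect. The number of combined biomarkers then acts like additional smoothness. In fixed dimension the rate is the one that $(p-1)/2$ derivatives would give, and in growing dimension it is parametric up to a fourth root of a logarithm.

The results have clear limits. The exceptional set depends on the unknown shapes and can contain cases of practical interest. For example, if one marker carries all the information, the cutoff is a crossing point of two univariate densities, and projection gives no gain. Discrete markers and heavy tails are excluded. In growing dimension we assume uniform curvature, since Theorem~\ref{th:unique} does not quantify $\kappa$. Our estimators are global maximizers of nonconvex criteria, and we make no claim about the cost of computing them or about their performance at a particular sample size. Finally, we do not know whether the factor $(\log n)^{1/4}$, or the loss of one dimension in Theorem~\ref{th:fixed}(c), is necessary.

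\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Tools and basic identities}

Spheres, and their products with lines, carry unnormalized surface measure. Volume means outer Lebesgue measure. We write $\widehat w(\xi)=\int e^{i\xi^Tx}w(x)\,dx$. Besides the inequalities of Hoeffding, Bernstein and Vapnik--Chervonenkis, we use the following results.
\begin{itemize}
\item A convex function on an open convex set has a second-order Taylor expansion at almost every point (Alexandrov's theorem). An $L$-Lipschitz map increases $m$-dimensional Hausdorff measure by a factor of at most $L^m$. For both, see \citet{evans1992}.
\item For $q\ge2$, $1/q+1/q'=1$ and $w\in L^{q'}(\R^s)$,
\begin{equation}\label{eq:beckner}
\|\widehat w\|_q^q\le(C/q)^{s/2}\|w\|_{q'}^q,
\end{equation}
with an absolute constant $C$. This follows from the sharp constant $(q'^{1/q'}/q^{1/q})^{s/2}$ of \citet{beckner1975}, after rescaling the frequency, because $q'^{\,q-1}\le e$.
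\item A sum of $m$ independent fair signs, with coefficients at least $\tau$ in absolute value, lies in a given interval of length $t$ with probability at most $C(1+t/\tau)/\sqrt m$ \citep{erdos1945}.
\end{itemize}

Assume (C1) and (C2). Let $T$ be $Z_0$, $Z_1$ or $X$, and put $W=(-T,1)$ and $G(\omega,c)=\PP(\omega^TT\le c)$. For a smooth, compactly supported $\chi$,
\[
\int\chi(u)G(\omega,c-u)\,du=\E\int_{-\infty}^{\theta^TW}\chi(u)\,du .
\]
The gradient of the right side is $\E\{W\chi(\theta^TW)\}$, and its Hessian is $\E\{WW^T\chi'(\theta^TW)\}$. Since $\chi$ is arbitrary, for each unit $\omega$ we obtain
\begin{align}
&\E\{W\,\I(\omega^TT\in dc)\}\text{ has density }\nabla G(\omega,c),\label{eq:id1}\\
&\E\{WW^T\I(\omega^TT\in dc)\}\text{ has a density whose derivative in $c$ is }\nabla^2G(\omega,c).\label{eq:id2}
\end{align}

The function $F$ is positively homogeneous of degree zero. Its full gradient in $\R^{p+1}$ therefore vanishes at any maximizer $\theta_0$ over $\Theta$. With $\theta_1=(\omega_0,c_0-\omega_0^T\mu)$, this says that
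\begin{equation}\label{eq:foc}
(1-\pi)g_0(\theta_0)=\pi g_1(\theta_1),\qquad
(1-\pi)\nabla_\omega G_0(\theta_0)=\pi\{\nabla_\omega G_1(\theta_1)-g_1(\theta_1)\mu\}.
\end{equation}
Put $F_h(\theta)=\E\hF(\theta)=\int k(u)F(\omega,c-hu)\,du$, and define
\[
B_{d,h}(\theta)=\int k(u)\nabla G_d(\omega,c-hu)\,du-\nabla G_d(\theta),\qquad \beta_h=|\nabla F_h(\theta_0)|_\infty .
\]
Since $\nabla F(\theta_0)=0$, the chain rule gives, for $\zeta\in R_\kappa$,
\begin{equation}\label{eq:bias}
\beta_h\le C\{|B_{0,h}(\theta_0)|_\infty+|B_{1,h}(\theta_1)|_\infty\}.
\end{equation}
The functions $B_{d,h}$ depend on the shapes but not on $\zeta$.

\subsection{Proof of Theorem \ref{th:unique}}

As $c\to\pm\infty$, $J(\omega,c)\to\mp(2\pi-1)$ uniformly in $\omega$. A maximizer $\theta_0$ therefore exists whenever $\zeta$ is informative. By \eqref{eq:foc}, $g_0(\theta_0)$ and $g_1(\theta_1)$ are both zero or both positive. If both were zero, (C4) would put sensitivity and specificity in $\{0,1\}$. Then $J^*\in\{\pm1,\pm(2\pi-1)\}$, which is excluded. Hence both are positive.

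Let $M(\zeta)=\sup_\Theta F_\zeta$. The gradient of $F_\zeta(\theta)$ in $\zeta$ is
\[
A(\theta)=\big(\pi g_1(\omega,c-\omega^T\mu)\,\omega,\ -Q(\theta)\big),\qquad Q(\theta)=G_0(\omega,c)+G_1(\omega,c-\omega^T\mu).
\]
Its Hessian in $\zeta$ has norm at most $2K$. Thus $M(\zeta)+K|\zeta|^2$ is convex. By Alexandrov's theorem, for almost every $\zeta$ there are a vector $A_0$ and a number $L>0$ such that, for all small $z$ and all $\theta\in\Theta$,
\[
F_\zeta(\theta)+A(\theta)^Tz-K|z|^2\le M(\zeta+z)\le M(\zeta)+A_0^Tz+L|z|^2 .
\]
Fix an informative $\zeta$ with this property. Since $A$ is bounded, we may take $z=\varepsilon\{A(\theta)-A_0\}$ with a small $\varepsilon>0$ that does not depend on $\theta$. This gives
\begin{equation}\label{eq:Agrowth}
M(\zeta)-F_\zeta(\theta)\ge(\varepsilon/2)|A(\theta)-A_0|^2 .
\end{equation}
In particular, $A_0=A(\theta_0)$.

For unit vectors $\omega,\omega_0$ and numbers $\tau,\tau_0\ge0$, the triangle inequality gives $\tau_0|\omega-\omega_0|\le2|\tau\omega-\tau_0\omega_0|$. Since $g_1(\theta_1)>0$, a constant multiple of $|A(\theta)-A_0|$ therefore bounds $|\omega-\omega_0|$. As $Q$ is Lipschitz, a constant multiple also bounds $|Q(\omega_0,c)-Q(\omega_0,c_0)|$. The function $Q(\omega_0,\cdot)$ is nondecreasing and has a positive derivative at $c_0$, so the same is true of $\min(|c-c_0|,1)$. Now \eqref{eq:Agrowth} implies \eqref{eq:growth} for some $\kappa>0$. Decreasing $\kappa$ gives the other requirements of regularity. \qed

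\subsection{The optimal rule avoids small sets}

\begin{lemma}\label{lem:transfer}
Assume (C1).
\begin{itemize}
\item[(a)] If a Borel set $N\subset\Theta$ has measure $m$, then the set of $\zeta\in R_\kappa$ with $\theta_0\in N$ or $\theta_1\in N$ has volume at most $C_pm$.
\item[(b)] Fix $\pi$ and a set $S$ of size $s\ge2$. If a Borel subset $N$ of the unit sphere of $\R^S$ has measure $m$, then $\{\mu_S:(\mu,\pi)\in R_\kappa,\ \omega_0\in N\}$ has volume at most $C^sm$.
\end{itemize}
\end{lemma}

\begin{proof}
On the set where $|\omega|=1$, $g_0(\omega,c)\ge\kappa^2$ and $g_1(\omega,c')\ge\kappa^2$, define
\[
\Psi(\omega,c,c')=\left(\frac{\nabla_\omega G_1(\omega,c')}{g_1(\omega,c')}-\frac{\nabla_\omega G_0(\omega,c)}{g_0(\omega,c)},\ \ \frac{g_0(\omega,c)}{g_0(\omega,c)+g_1(\omega,c')}\right).
\]
By (C1), $\nabla G_d$ is bounded by $K$ and is $2K$-Lipschitz on $\Theta$. Hence $\Psi$ is $C$-Lipschitz. For $\zeta\in R_\kappa$, equation \eqref{eq:foc} gives $g_1(\theta_1)\ge\kappa^2$ and
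\begin{equation}\label{eq:inverse}
\zeta=\Psi(\omega_0,\,c_0,\,c_0-\omega_0^T\mu).
\end{equation}
Both cutoffs in \eqref{eq:inverse} are bounded by $2/\kappa$. The set in (a) is thus contained in the image under $\Psi$ of a set of $(p+1)$-dimensional measure at most $Cm$. This proves (a).

For (b), take two $\kappa$-regular points $(\mu,\pi)$ and $(\tilde\mu,\pi)$, with optimal rules $(\omega,c)$ and $(\tilde\omega,\tilde c)$. Put $t=\omega^T\mu$ and
\[
D(x)=(1-\pi)G_0(\omega,x)-\pi G_1(\omega,x-t),
\]
and define $\tilde t$ and $\tilde D$ in the same way. Adding the two instances of \eqref{eq:growth} gives
\[
2\kappa\min(|c-\tilde c|^2,1)\le(D-\tilde D)(c)-(D-\tilde D)(\tilde c)\le C|c-\tilde c|\,(|\omega-\tilde\omega|+|t-\tilde t|).
\]
The last step uses that $g_0$ and $g_1$ are Lipschitz. Since $|c-\tilde c|\le2/\kappa$, it follows that $|c-\tilde c|\le C(|\omega-\tilde\omega|+|t-\tilde t|)$. By \eqref{eq:inverse}, $\mu$ is then a $C$-Lipschitz function of $(\omega,t)$, and so is $\mu_S$. For the points in (b), $(\omega,t)$ lies in $N\times[-1/\kappa,1/\kappa]$, which has $s$-dimensional measure $2m/\kappa$.
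\end{proof}

\subsection{The bias is small for most rules}

\begin{lemma}\label{lem:fourier}
Assume (C1)--(C3), and let $d\in\{0,1\}$.
\begin{itemize}
\item[(a)] For $p\ge2$, with the sum taken over $h=1,1/2,1/4,\dots$,
\[
\sum_hh^{-(p-1)}\int_\Theta|B_{d,h}|^2\le C_p .
\]
\item[(b)] Let $|S|=s$, $2\le q\le(s+1)/2$, $0<h\le1$ and $\varepsilon>0$. The set of unit vectors $\omega\in\R^S$ with $\sup_c|B_{d,h}(\omega,c)|_\infty>\varepsilon$ has measure at most
\[
(p+1)(h\varepsilon)^{-q}(Ch/\sqrt q)^s .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), take $S=\{1,\dots,p\}$. Let $W=(-Z_d,1)$, fix a coordinate $j\le p+1$, and write $B$ for the $j$th entry of $B_{d,h}$. Let $f_S$ be the density of the subvector $Z_{d,S}$, and put
\[
w(x)=\E(W_j\mid Z_{d,S}=x)f_S(x),\qquad x\in\R^S .
\]
By (C2) and (C3), $\|w\|_1\le C$ and $\|w\|_2^2\le K^s\,\E W_j^2\le CK^s$. Let $\omega\in\R^S$ be a unit vector. By \eqref{eq:id1}, $B(\omega,\cdot)$ is continuous and integrable, with Fourier transform $\{\widehat k(ht)-1\}\widehat w(t\omega)$. The modulus of this transform is at most $\I(|t|>1/h)|\widehat w(t\omega)|$.

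(a) The sum of $h^{-(p-1)}$ over dyadic $h\le1$ with $1/h<|t|$ is at most $2|t|^{p-1}$. Plancherel's theorem and polar coordinates give
\[
\sum_hh^{-(p-1)}\int_\Theta B^2\le2\iint|\widehat w(t\omega)|^2|t|^{p-1}\,dt\,d\omega=4\|\widehat w\|_2^2\le C_p .
\]
Now sum over $j$.

(b) Put $\alpha=(s-1)/(q-1)\ge2$. Then $\int_{|t|>1/h}|t|^{-\alpha}dt\le2h^{\alpha-1}$. By Fourier inversion and H\"older's inequality,
\[
\sup_c|B(\omega,c)|^q\le\Big(\int_{|t|>1/h}|\widehat w(t\omega)|\,dt\Big)^q\le2^{q-1}h^{s-q}\int|\widehat w(t\omega)|^q|t|^{s-1}dt .
\]
Integrate over $\omega$ and apply \eqref{eq:beckner}. Interpolation gives $\|w\|_{q'}^q\le\|w\|_1^{q-2}\|w\|_2^2$, and $q\le s$. Therefore
\[
\int\sup_c|B(\omega,c)|^q\,d\omega\le2^qh^{s-q}\|\widehat w\|_q^q\le h^{-q}(Ch/\sqrt q)^s .
\]
Markov's inequality and a union bound over $j$ complete the proof.
\end{proof}

\subsection{The stochastic error}

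Call a set of coordinates of $\R^{p+1}$ admissible if it consists of the cutoff and at most $2s$ biomarkers. Let $|v|_*$ be the largest norm of an admissible subvector of $v$. Let $\|M\|_*$ be the largest operator norm of an admissible principal submatrix of $M$. Let $\mathcal A_s$ be the set of $(\omega,c)$ such that $1/2\le|\omega|\le1$, $|c|\le1+1/\kappa$, and $\omega$ has at most $2s$ nonzero entries.

\begin{lemma}\label{lem:stoch}
Assume (C1) and (C2), and let $\zeta\in R_\kappa$ and $\theta_0\in\Theta_s$, where $s\le p$. Suppose that $h\le1/C_0$ and $nh^3\ge C_0s\ell$, with $C_0$ sufficiently large. For $1\le x\le s\ell$, put
\[
\rho=C\Big[\Big\{\frac{s\log(ep/s)+x}{nh}\Big\}^{1/2}+\sqrt s\,\beta_h\Big].
\]
With probability at least $1-Ce^{-x}-C/n$, we have
\begin{equation}\label{eq:derivs}
|\nabla\hF(\theta_0)|_*\le\rho,\qquad \sup_{\mathcal A_s}\|\nabla^2\hF-\nabla^2F_h\|_*\le C\Big(\frac{s\ell}{nh^3}\Big)^{1/2},
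\end{equation}
and every $\theta\in\Theta_s$, with $\Delta=\theta-\theta_0$, satisfies
\begin{equation}\label{eq:basic}
\hF(\theta)-\hF(\theta_0)\le
\begin{cases}
-\kappa/2,&|\Delta|\ge1,\\
\rho|\Delta|-\kappa|\Delta|^2/2,&|\Delta|<1.
\end{cases}
\end{equation}
On this event $\hF$ attains its maximum over $\Theta_s$, and every maximizer satisfies $|\hth_s-\theta_0|\le2\rho/\kappa$ and $J^*-J(\hth_s)\le C\rho^2$.
\end{lemma}

\begin{proof}
Let $T\in\{X,Y\}$ and $W=(-T,1)$. Let $u$ be a unit vector, $1/2\le|\omega|\le1$, and $\chi\in\{k,k',k''\}$. Apply (C2) on consecutive intervals of length $h$ and use the rapid decay of $\chi$. This gives
\begin{equation}\label{eq:moment}
\E\big[|\chi(\theta^TW/h)|\exp\{(u^TW)^2/(2K^2)\}\big]\le Ch .
\end{equation}
For $j=1,2$, the variable $\chi(\theta^TW/h)(u^TW)^j$ therefore has $m$th absolute moment at most $m!\,C^mh$. By Bernstein's inequality, for $y\le Cnh$, its sample mean is within $C(hy/n)^{1/2}$ of its expectation with probability at least $1-2e^{-y}$.

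The gradient of $\Lambda(\theta^TW/h)$ is $h^{-1}k(\theta^TW/h)W$, and its Hessian is $h^{-2}k'(\theta^TW/h)WW^T$. Take a $1/4$-net of the unit sphere of each admissible set. Together these nets have at most $\exp\{Cs\log(ep/s)\}$ points. A union bound with $y=Cs\log(ep/s)+x$, and the bound $|\nabla F_h(\theta_0)|_*\le\sqrt{2s+1}\,\beta_h$, give the first inequality in \eqref{eq:derivs}.

For the second, also take a net of $\mathcal A_s$ with mesh $(np)^{-10}$ and at most $e^{Cs\ell}$ points, and use $y=Cs\ell$. The Lipschitz constant of $\nabla^2\hF$ is at most $Ch^{-3}$ times the sum of the two sample means of $|W|^3$. Since $h^{-3}\le n$, Markov's inequality bounds it by $Cn^2p^{3/2}$ with probability at least $1-1/n$. The same bound holds for $\nabla^2F_h$. The estimate therefore extends from the net to $\mathcal A_s$.

By (C1), $\|\nabla^2F_h-\nabla^2F\|\le Ch^\nu$ and $|F_h-F|\le Ch$. The function $\hF$ is the convolution, in $c$, of the unsmoothed empirical criterion with the rescaled kernel. Half-spaces with $s$ nonzero coefficients cut at most $e^{Cs\ell}$ subsets from any $2n$ points. So the Vapnik--Chervonenkis inequality gives $\sup_{\Theta_s}|\hF-F_h|\le C(s\ell/n)^{1/2}$ with probability at least $1-C/n$. For large $C_0$ we conclude that
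\[
\sup_{\Theta_s}|\hF-F|\le\kappa/4,\qquad \sup_{\mathcal A_s}\|\nabla^2\hF-\nabla^2F\|_*\le\kappa .
\]
The first bound and \eqref{eq:growth} give the first case of \eqref{eq:basic}. If $|\Delta|<1$, the segment from $\theta_0$ to $\theta$ lies in $\mathcal A_s$. Expand $\hF-F$ to second order along this segment, use $\nabla F(\theta_0)=0$, and apply \eqref{eq:growth}. This gives the second case. Existence and the bound on $\hth_s$ follow from \eqref{eq:basic}. Finally, (C1) and $\nabla F(\theta_0)=0$ give $J^*-J(\theta)\le C|\Delta|^2$ for $|\Delta|<1$.
\end{proof}

\begin{lemma}\label{lem:clt}
Consider a sequence of $\kappa$-regular problems that satisfy (C1) and (C2), with $h\to0$ and $\sqrt{pnh}\,\beta_h\to0$. Suppose either that $p$ is fixed and $nh^3/\log n\to\infty$, or that $p^2\ell/(nh^5)\to0$. Then for any maximizers $\hth$ over $\Theta$ and any nonrandom unit vectors $v\in\mathcal T$, we have $C^{-1}\le\sigma(v)\le C$ and $\sqrt{nh}\,v^T(\hth-\theta_0)/\sigma(v)\xrightarrow{d}\mathcal N(0,1)$.
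\end{lemma}

\begin{proof}
\emph{The variance.} By \eqref{eq:growth}, (C1) and $\nabla F(\theta_0)=0$, the eigenvalues of $H$ on $\mathcal T$ lie in $[2\kappa,C]$. Fix a unit $u\in\mathcal T$ and put $m_T(c)=u^T\Gamma_T(c)u$. By (C2), $0\le m_T\le C$. By \eqref{eq:id2} and (C1), $m_T'$ is bounded by $C$ and is $\nu$-H\"older with constant $C$. Moreover,
\[
\pi m_X'(c_0)-(1-\pi)m_Y'(c_0)=u^THu\ge2\kappa .
\]
For one of the two groups, therefore, $|m_T'|\ge\kappa$ throughout $[c_0-1/C,c_0+1/C]$. Since $m_T\ge0$ at both endpoints, $m_T(c_0)\ge\kappa/C$. Thus the eigenvalues of $\Sigma$ on $\mathcal T$ lie in $[C^{-1},C]$, which gives the bounds on $\sigma(v)$.

\emph{Linearization.} Put $\Delta=\hth-\theta_0$, $\xi=\nabla\hF(\theta_0)-\nabla F_h(\theta_0)$ and $r=\{p/(nh)\}^{1/2}$. Lemma~\ref{lem:stoch} with $s=p$ gives $|\Delta|+|\xi|=O_p(r)$. Along the segment from $\theta_0$ to $\hth$, the Hessian of $F_h$ changes by at most $C|\Delta|^\nu$, by (C1). It also changes by at most $C|\Delta|/h^2$, by \eqref{eq:moment} with $\chi=k''$. Under either growth condition,
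\[
\sqrt p\,\Big\{\Big(\frac{p\ell}{nh^3}\Big)^{1/2}+\min(r^\nu,r/h^2)+r\Big\}\to0 .
\]
Together with \eqref{eq:derivs}, this shows that $r^2=o\{(nh)^{-1/2}\}$ and
\[
\nabla\hF(\hth)=\xi+\nabla^2F_h(\theta_0)\Delta+o_p\{(nh)^{-1/2}\}.
\]
By the Lagrange condition, the left side equals $\tau(\widehat\omega,0)$ for a scalar $\tau$, and the display gives $\tau=O_p(r)$. Let $P$ be the orthogonal projection onto $\mathcal T$. Then $|P(\widehat\omega,0)|\le|\Delta|$ and $|\Delta-P\Delta|\le|\Delta|^2/2$. Let $H_h$ be the restriction of the form $-\nabla^2F_h(\theta_0)$ to $\mathcal T$, so that $\|H_h-H\|\le Ch^\nu$. Applying $P$ yields
\[
\Delta=H_h^{-1}P\xi+o_p\{(nh)^{-1/2}\}.
\]

\emph{The limit.} Put $u=H_h^{-1}v$. The variable $\sqrt{nh}\,u^T\xi$ is a sum of independent centered terms. Since $\Gamma_X$ and $\Gamma_Y$ are Lipschitz, its variance is $u^T\Sigma u+O(h)=\sigma^2(v)+o(1)$. By \eqref{eq:moment}, the third absolute moments of the terms sum to $O\{(nh)^{-1/2}\}$. Lyapunov's theorem completes the proof.
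\end{proof}

\subsection{Proof of Theorem \ref{th:fixed}}

Both $(nh)^{-1/2}$ and $h^{(p-1)/2}$ are of exact order $r_n$. Also $nh^3/\log n\to\infty$, because $p\ge4$.

(a) By Lemma~\ref{lem:fourier}(a), for almost every $\theta\in\Theta$ and both values of $d$, we have $B_{d,h}(\theta)=o(h^{(p-1)/2})$ along dyadic $h$. By Lemma~\ref{lem:transfer}(a), both $\theta_0$ and $\theta_1$ have this property for almost every $\zeta\in R_\kappa$. Take the union over $\kappa=1/2,1/3,\dots$ and use Theorem~\ref{th:unique} and \eqref{eq:bias}. Almost every informative $\zeta$ is then regular and has $\beta_h=o\{(nh)^{-1/2}\}$. Lemmas~\ref{lem:stoch} and \ref{lem:clt}, with $s=p$, give the claims.

(b) Let $x\ge1$. By Lemma~\ref{lem:fourier}(a) and Markov's inequality, the set of $\theta$ with $\max_d|B_{d,h}(\theta)|>\sqrt x\,r_n$ has measure at most $C_p/x$. By Lemma~\ref{lem:transfer}(a) and \eqref{eq:bias}, $\beta_h\le C\sqrt x\,r_n$ outside a subset of $R_\kappa$ of volume at most $C_p/x$. At the remaining points, for large $n$, Lemma~\ref{lem:stoch} gives $|\hth-\theta_0|\le C_p\sqrt x\,r_n$ with probability at least $1-Ce^{-x}-C/n$. All constants are uniform over the shapes, and $R_\kappa$ has volume at most $C_p$. Taking $x$ to be a suitable multiple of $t^2$ proves (b) for large $t$. For the other $t\ge1$, enlarge $C_p$.

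(c) Now $nh^{p-1}\le C_p$ and $r_n$ is of exact order $(nh)^{-1/2}$. Also $nh^3/\log n\to\infty$, because $p\ge5$. Apply Lemma~\ref{lem:fourier}(b) with $s=p$, $q=2$ and $\varepsilon^2=x/(nh)$. The exceptional directions have measure at most $C_pnh^{p-1}/x\le C_p/x$. Use Lemma~\ref{lem:transfer}(b) and finish as in (b). \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:lower}

Let $\gamma$ be the standard normal density on $\R^p$. Let $\phi$ and $\Phi$ be the univariate standard normal density and distribution function. In Steps 2--4, $\eta$ denotes a small positive constant that depends only on $p$ and may change from line to line.

\emph{Step 1: stability of the normal problem.} When both shapes equal $\gamma$, the criterion on $\Theta$ is $F^\circ(\omega,c)=(1-\pi)\Phi(c)-\pi\Phi(c-\omega^T\mu)$. For $\zeta\in U$, its unique maximizer is $\theta^\circ=(\omega^\circ,c^\circ)$, where
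\[
\omega^\circ=\frac{\mu}{|\mu|},\qquad c^\circ=\frac{|\mu|}{2}+\frac1{|\mu|}\log\frac{1-\pi}{\pi}.
\]
The maximum exceeds the limits as $c\to\pm\infty$. At $\theta^\circ$, the second derivative along every unit-speed geodesic of $\Theta$ equals $-\pi|\mu|\phi(c^\circ-|\mu|)$. Third derivatives along such geodesics are bounded everywhere by an absolute constant, and $F^\circ$ depends only on $(\pi,|\mu|,\omega^T\omega^\circ,c)$. By compactness there are absolute constants $r,\tau\in(0,1)$ with two properties. In the open geodesic ball of radius $r$ about $\theta^\circ$, these second derivatives are at most $-2\tau$. Outside the ball, $F^\circ\le F^\circ(\theta^\circ)-2\tau$.

Suppose that $F-F^\circ$ and its first two derivatives are bounded by a small enough absolute constant. Then $F$ has both properties with $\tau$ in place of $2\tau$. The ball is geodesically convex, so $F$ has a unique maximizer $\theta_0$, which satisfies \eqref{eq:growth} with an absolute $\kappa$, and
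\begin{equation}\label{eq:stable}
|\theta_0-\theta^\circ|\le C\sup_\Theta|\nabla(F-F^\circ)| .
\end{equation}
If $g_0$ is also uniformly close to $\phi(c)$ on $\Theta$, then $U\subset R_\kappa$.

\emph{Step 2: a random healthy density.} Choose a nonzero smooth radial function $\psi$, supported in $\{|x|<1/2\}$, with $\int\psi=0$ and $|\psi|\le\frac12\min_{[-3,3]^p}\gamma$. Put $b=n^{-1/p}$, so that $r_n=b^{(p-1)/2}$. Let $x_i$ range over $b\mathbb Z^p\cap[-2,2]^p$, and call the cube of side $b$ centered at $x_i$ cell $i$. With independent fair signs $\epsilon_i$, set
\[
f_1=\gamma,\qquad f_0(x)=\gamma(x)+\sum_i\epsilon_i\,\psi\{(x-x_i)/b\}.
\]
Then $f_0$ is a density with $\gamma/2\le f_0\le2\gamma$. Hence (C2)--(C4) hold for large $K$. Moreover, $G_0(\omega,c)=\Phi(c/|\omega|)+V(\omega,c)$, where
\[
V(\omega,c)=b^p\sum_i\epsilon_i\,\Xi\Big(\frac{c-\omega^Tx_i}{b|\omega|}\Big)
\]
and $\Xi(u)$ is the integral of $\psi$ over the points with first coordinate at most $u$. The function $\Xi$ is smooth and vanishes outside $(-1/2,1/2)$. Its derivative is not identically zero. Otherwise the radial function $\widehat\psi$ would vanish on a line through the origin, and hence everywhere.

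For each $\theta\in\mathcal A$, at most $C_pb^{1-p}$ terms contribute to $V$ and its derivatives, and none does if $|c|>C_p$. For $j\le4$, the partial derivatives of order $j$ of each term are at most $C_pb^{p-j}$. Apply Hoeffding's inequality on a grid of mesh $b^{p+10}$, and use the deterministic bound on the next derivative between grid points. With probability tending to one,
\begin{equation}\label{eq:V}
\sup_{\mathcal A}\|\nabla^jV\|\le b^{(p+1)/2-j}\log n\qquad(j=0,1,2,3).
\end{equation}
Call the signs good if \eqref{eq:V} holds. Interpolating between $j=2$ and $j=3$ bounds the $1/3$-H\"older constant of $\nabla^2V$ by $C_pb^{(p-3)/2-1/3}\log n$. This tends to zero because $p\ge4$, and so do the bounds for $j\le2$. For good signs and large $n$, (C1) therefore holds, and Step 1 gives $U\subset R_\kappa$.

\emph{Step 3: reduction to a sum of signs.} Let $D(\theta)=-\partial_cF^\circ(\theta)/(1-\pi)$. This function is Lipschitz on $\Theta$, uniformly over $U$, and does not depend on the signs. The first-order condition gives $D(\theta_0)=\partial_cV(\theta_0)$. For good signs, \eqref{eq:stable} and \eqref{eq:V} imply
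\begin{equation}\label{eq:reduce}
|D(\theta_0)-L|\le C_pb^{p-2}\log^2n=o(r_n),
\end{equation}
where
\[
L=\partial_cV(\theta^\circ)=b^{p-1}\sum_i\epsilon_i\,\Xi'\{(c^\circ-x_i^T\omega^\circ)/b\}.
\]

\emph{Step 4: many of these signs are unobserved.} Choose an interval $I$ on which $|\Xi'|\ge\eta$. Call cell $i$ active if $(c^\circ-x_i^T\omega^\circ)/b\in I$, and let $m(\zeta)\le C_pb^{1-p}$ be the number of active cells. For fixed $\mu$, the cutoff $c^\circ$ is a bi-Lipschitz function of $\pi\in[2/5,3/5]$, and its range contains $[|\mu|/2-1/5,|\mu|/2+1/5]$. At least $\eta b^{-p}$ lattice points lie within $1/10$ of $\mu/2$. For large $n$, each of them is active for a set of $\pi$ of length at least $\eta b$. Thus $\int_Um(\zeta)\,d\zeta\ge\eta b^{1-p}$. In view of the upper bound on $m$, there is a set $U'\subset U$ of volume at least $\eta$ on which $m(\zeta)\ge\eta b^{1-p}$.

Fix $\zeta\in U'$ and consider the joint law of the signs and the data. Whatever the signs, each cell has $f_0$-probability at most $b^p\sup\gamma\le1/(4n)$. By Markov's inequality, with probability at least $1/2$, at least $m(\zeta)/2$ active cells contain no healthy observation. The likelihood does not involve the signs of these cells. Given the data and all other signs, they are therefore still independent and fair. Their coefficients in $L$ are at least $\eta b^{p-1}$ in absolute value, and $b^{p-1}b^{(1-p)/2}=r_n$.

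By Erd\H{o}s's inequality, for small enough $\eta$ and large $n$, the conditional probability that $L$ lies within $\eta r_n$ of $D(\widetilde\theta)$ is at most $1/2$. Hence, with probability at least $1/4-o(1)$, the signs are good and $|D(\widetilde\theta)-L|\ge\eta r_n$. On this event, \eqref{eq:reduce} and the Lipschitz property of $D$ give $|\widetilde\theta-\theta_0|\ge\eta r_n$. Step 1 then gives $J^*-J(\widetilde\theta)\ge\eta r_n^2$. Integrating over $U'$ shows that at least one good sign vector satisfies the claimed inequality. \qed

\subsection{Proofs of Theorems \ref{th:high} and \ref{th:scad}}

\begin{proof}[Proof of Theorem \ref{th:high}]
For large $C_0$, the hypotheses give $\log n\ge2$ and $h\ge1/n$. Take $q=s/\log n$ and $\varepsilon=1/n$ in Lemma~\ref{lem:fourier}(b). Since $s\ge2\ell$, we have
\[
2\le q\le s/2,\qquad (h\varepsilon)^{-q}\le n^{2q}=e^{2s},\qquad p+1\le e^s .
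\]
Let $N$ be the set of unit vectors in $\R^S$ with $\max_d\sup_c|B_{d,h}(\omega,c)|_\infty>1/n$. Its measure is at most $(Ch\sqrt{\log n}/\sqrt s)^s$. Define
\[
E=\{\mu_S:(\mu,\pi)\in R_\kappa,\ \omega_0\in N\}.
\]
By Lemma~\ref{lem:transfer}(b), the volume of $E$ obeys the same bound with a larger $C$. A ball of radius $r$ in $\R^S$ contains a cube of side $2r/\sqrt s$. This proves the claim about the volume.

If $(\mu,\pi)\in R_\kappa$, $\omega_0$ is supported in $S$ and $\mu_S\notin E$, then $\omega_0\notin N$. By \eqref{eq:bias}, $\beta_h\le C/n$. Lemma~\ref{lem:stoch} with $x=s$ completes the proof, since $e^{-s}\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:scad}]
As just shown, $\beta_h\le C/n$. Work on the event of Lemma~\ref{lem:stoch} with $\bar s$ in place of $s$ and $x=\bar s$. Its probability tends to one, and $\rho=o(\lambda)$. Put $\omega_{\min}=\min_{j\in S}|\omega_{0j}|$ and $\mathrm{Pen}(\omega)=\sum_jp_\lambda(|\omega_j|)$.

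(a) For large $n$, we have $a\lambda\le\omega_{\min}/2$. A coordinate of a unit vector $\omega$ can then have a smaller penalty than the same coordinate of $\omega_0$ only if $j\in S$ and $|\omega_j-\omega_{0j}|\ge\omega_{\min}/2$. There are at most $4|\omega-\omega_0|^2/\omega_{\min}^2$ such coordinates. Hence, for large $n$ and all $\theta\in\Theta$,
\[
\mathrm{Pen}(\omega_0)-\mathrm{Pen}(\omega)\le\frac{2(a+1)\lambda^2}{\omega_{\min}^2}|\omega-\omega_0|^2\le\frac\kappa4\min(|\theta-\theta_0|^2,1).
\]
Add this to \eqref{eq:basic}. It follows that $L_n$ attains its maximum over $\Theta_{\bar s}$, and that every maximizer $\theta=(\omega,c)$ has $|\theta-\theta_0|\le4\rho/\kappa=o(\lambda)$. In particular, $|\omega_j|>a\lambda$ on $S$ and $|\omega_j|<\lambda$ off $S$.

Let $\theta'=(\omega_S/|\omega_S|,c)$, with zero coefficients outside $S$. Then $|\theta-\theta'|\le2|\omega_{S^c}|$. The triangle with vertices $\theta_0,\theta,\theta'$ lies in $\mathcal A_{\bar s}$, has diameter at most $C\rho$, and is supported on a single admissible set. By \eqref{eq:derivs}, the gradient of $\hF$ in those coordinates has norm at most $C\rho$ on the triangle. Therefore
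\[
L_n(\theta')-L_n(\theta)\ge\lambda\sum_{j\notin S}|\omega_j|-C\rho\,|\omega_{S^c}| .
\]
Since $\rho=o(\lambda)$, optimality forces $\omega_{S^c}=0$.

By \eqref{eq:basic}, $\hF$ has a maximizer among the rules supported in $S$, and it lies within $2\rho/\kappa$ of $\theta_0$. The penalty takes the same value there as at $\theta$. So $\theta$ also maximizes $\hF$ among those rules.

(b) The problem that uses only the markers in $S$ inherits (C1), (C2) and $\kappa$-regularity, and it has the same optimal rule. Its dimension is $s$, and $\sqrt{snh}\,\beta_h\le C(sh/n)^{1/2}\to0$. By (a), with probability tending to one, $\hth^{\rm SCAD}$ maximizes its unpenalized criterion. Lemma~\ref{lem:clt} gives the result.
\end{proof}

\end{document}
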